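# Leaky Private Information Retrieval under Metric Privacy: Travelling Salesman Layers Are Optimal up to a Constant Factor in the Leakage Ratio Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leaky private information retrieval from $N\ge 2$ replicated, non-colluding servers when the $K$ message indices carry a metric $d$, and a server's likelihood ratio between demands $j$ and $k$ is limited to $e^{\epsilon d(j,k)}$. For the uniform metric, Zhao et al. showed that the best probability allocation for the TSC code is layered by the Hamming weight of the random key. We replace this weight by the length of a shortest travelling salesman path through the support of the key. For every finite metric and every download cost, the resulting code has an exponent $\epsilon$ within an absolute constant factor of the optimum over all zero-error codes, linear or not. It is exactly optimal among TSC allocations for homogeneous metrics, and among all codes for balanced hierarchies. It is not always optimal among all codes. For a connected graph of maximum degree $\Delta$, with $N$ and the download cost $1<D<N/(N-1)$ fixed, the optimal exponent is $\log\Delta+O(1)$ regardless of $K$. On long cycles, the benefit of leakage has a sharp threshold at $\epsilon=\log N$.

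## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ servers without telling any single server which one. Sun and Jafar [2] found the minimum download cost, and the TSC code of Tian, Sun, and Chen [3] attains it with messages of only $N-1$ symbols.

Leaky PIR (L-PIR), studied by Samy et al. [4], lowers the cost by allowing the query distributions of two demands to differ by a factor $e^\epsilon$. Zhao, Huang, Tian, and Sprintson [5] optimized the TSC code for this requirement. In their allocation, each nonzero entry of the key reduces its probability by a factor $e^{\epsilon}$, and $\epsilon=O(\log K)$ suffices at a fixed download cost. The converse in [4] does not force $\epsilon$ to grow with $K$.

Differentially private retrieval also appears in [6] and in [7], where logarithmic lower bounds are proved for uncoded retrieval. Recent extensions treat side information [8] and graph-based storage [9]. These works all give the same protection to every pair of demands. Perfect privacy within server-dependent sets of messages is considered in [10].

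Often the pairs are not equally sensitive. A user fetching a map tile may care much more about hiding the street than the city. Metric differential privacy [11], [12] expresses this by letting the permitted likelihood ratio grow with distance. Running PIR within a disclosed region [13] does not meet this requirement, since neighbors across the region's boundary are perfectly distinguishable.

In this work, we ask what becomes of the Hamming-weight layers and the $\log K$ exponent of [5] when the indices have a geometry. To our knowledge, this question has not been considered. The answer comes from reading the Hamming weight as a travelling salesman length in the uniform metric. This reading gives an allocation for every metric, and our main result is that no code improves on its exponent by more than an absolute constant factor.

The converse has two steps. We first bound every code through a salesman who learns the cities one at a time and must visit each as soon as it is found. We then show that, after summing over all sets of cities, this handicap costs only a constant factor in $\epsilon$.

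## II. Preliminaries

### A. The PIR Coding Problem

Let $N,K\ge2$, $V=[1:K]$, and $m=N-1$. Each server stores independent messages $W_1,\dots,W_K$, uniform on $\mathcal X^L$. Entropies are in base $|\mathcal X|$, and $\log$ is the natural logarithm. We write $W_U=(W_v)_{v\in U}$ and abbreviate $U\cup\{v\}$ as $U\cup v$.

To retrieve $W_k$, the user draws a key independently of the messages and forms queries $Q_1^{[k]},\dots,Q_N^{[k]}$ from finite sets. Server $n$ answers query $q$ with a function $A_n^{(q)}$ of the messages, consisting of $\ell_n^{(q)}$ symbols of $\mathcal X$. The answers and the key must determine $W_k$. The download cost and the *saving* are
$$D=\max_k\frac1L\,\mathbb E\sum_{n=1}^N\ell_n^{(Q_n^{[k]})},\qquad \sigma=N-mD .$$
Thus $\sigma=1$ means $D=1$, and $\sigma=0$ means $D=N/(N-1)$. Under perfect privacy the largest saving is $N^{1-K}$ [2].

### B. The Metric Privacy Requirement

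**Definition 1.** Given a metric $d$ on $V$, a code is *$\epsilon$-private* if
$$\mathbb P(Q_n^{[k]}=q)\ \ge\ e^{-\epsilon d(k,j)}\,\mathbb P(Q_n^{[j]}=q)\qquad\text{for all }n,q,j,k.\tag{1}$$

The uniform metric, with all nonzero distances equal to one, gives the setting of [5]. Let $\sigma^*(\epsilon)$ be the supremum of the saving over all $\epsilon$-private codes, with any $L$ and $\mathcal X$. Let $\epsilon^*(D)$ be the infimum of the exponents of codes with cost at most $D$. We write $w=e^{-\epsilon}$.

A metric is *homogeneous* if its isometries act transitively on $V$. An example is a *balanced hierarchy* with branching numbers $a_1,\dots,a_g\ge 2$ and distances $0<d_1<\dots<d_g$. Its level-$0$ classes are the single indices, each level-$i$ class is a union of $a_i$ classes of level $i-1$, and $V$ is the only class of level $g$. Two distinct indices are at distance $d_i$ if their smallest common class has level $i$.

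### C. Tours and Spanning Trees

Let $T(k,S)$ be the length of a shortest walk that starts at $k$ and visits every point of $S$. The walk need not return. Define
$$Z_k(\epsilon)=\sum_{S\subseteq V\setminus k}m^{|S|}e^{-\epsilon T(k,S)},\qquad Z(\epsilon)=\max_kZ_k(\epsilon).$$
The function $Z$ decreases continuously and strictly from $N^{K-1}$ to $1$. Similar sums arise as growth series of wreath products [14].

The *$r$-components* of a nonempty set $J\subseteq V$ are the components of the graph on $J$ that joins points at distance at most $r$. Let $c_r(J)$ be their number, and let $M(J)$ be the length of a minimum spanning tree of $J$. Kruskal's algorithm and the triangle inequality give
$$M(J)=\int_0^\infty\big(c_r(J)-1\big)\,dr,\qquad T(k,S)\ge M(S\cup k).\tag{2}$$

## III. The Base PIR Code

### A. TSC Code with Permutation

We use the code of [3] in the permuted form of [5]. The symbols lie in a finite field, $L=m$, and $W_v[0]=0$. A query is a vector $q\in[0:m]^V$. Its answer is $\sum_vW_v[q_v]$, except that nothing is returned for $q=0$. We write $q|k$ for $q$ with coordinate $k$ deleted.

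For demand $k$, the key consists of $f\in[0:m]^{V\setminus k}$ and a bijection $\pi:[1:N]\to[0:m]$. Server $n$ receives the query with $q|k=f$ and $q_k=\pi(n)$. (The modular shift in [5] is absorbed into $\pi$.) Subtracting the answer of server $\pi^{-1}(0)$ from the others recovers $W_k$.

An *allocation* specifies a distribution of $(f,\pi)$ for each $k$. If $p_k$ is the marginal distribution of $f$, the saving is $\min_kp_k(0)$. Since $\sum_n\mathbb P(Q_n^{[k]}=q)=p_k(q|k)$, privacy implies
$$p_k(q|k)\ge e^{-\epsilon d(k,j)}p_j(q|j)\qquad\text{for all }q,j,k.\tag{3}$$
Conversely, (3) implies privacy when $\pi$ is uniform and independent of $f$, as it will be in all our constructions. Let $\sigma^{\rm TSC}(\epsilon)$ be the largest saving of an $\epsilon$-private allocation.

### B. The Tour Allocation

The *tour allocation* with parameter $\eta\geq 0$ is
$$p_k(f)=\frac{e^{-\eta\,T(k,\operatorname{supp}f)}}{Z_k(\eta)}.\tag{4}$$
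It is an instance of the exponential mechanism [15], and its saving is $1/Z(\eta)$. For the uniform metric it is the allocation of [5]. In general, keys of equal Hamming weight can lie in different layers, as Table I shows.

*Table I. Layers for demand $1$ on the cycle $1,2,3,4$.*

| $T(1,\operatorname{supp}f)$ | $\operatorname{supp}f$ |
|---|---|
| 0 | $\emptyset$ |
| 1 | $\{2\},\{4\}$ |
| 2 | $\{3\},\{2,3\},\{3,4\}$ |
| 3 | $\{2,4\},\{2,3,4\}$ |

### C. The TSC Code with Decoys

When $f=0$, one server is idle. In the spirit of the dummy requests of [6], the user may send it a nonzero query and discard the answer. Let $u_k(q)$ be the probability that $f=0$ and the decoy is $q$, and put $\sigma_k=p_k(0)-\sum_{q\ne0}u_k(q)$. Any nonnegative $u_k$ with $\sigma_k\ge0$ is allowed. Then
$$N\,\mathbb P(Q_n^{[k]}=q)=\begin{cases}p_k(q|k)+u_k(q),&q\ne0,\\ \sigma_k,&q=0,\end{cases}\tag{5}$$
and the saving is $\min_k\sigma_k$.

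## IV. Main Result

Our first theorem applies to all metrics.

**Theorem 1.** *For all $N,K\ge2$, every metric on $V$, and every $\epsilon\ge0$,*
$$\frac1{Z(\epsilon/2)}\ \le\ \sigma^{\rm TSC}(\epsilon)\ \le\ \sigma^*(\epsilon)\ \le\ \frac1{Z(330\,\epsilon)},$$
*and the tour allocation achieves the leftmost value. Consequently, if $N^{1-K}<N-mD<1$ and $\epsilon_Z$ solves $Z(\epsilon_Z)=1/(N-mD)$, then*
$$\epsilon_Z/330\le\epsilon^*(D)\le2\epsilon_Z .$$

The stated range covers every cost strictly between $1$ and the cost of perfect privacy. We have not optimized the constant, which is independent of $N$, $K$, $D$, and the metric. The next theorem concerns exact optimality.

**Theorem 2.**

*(a) For a homogeneous metric, the tour allocation with $\eta=\epsilon$ is an optimal TSC allocation, and $\sigma^{\rm TSC}(\epsilon)=1/Z(\epsilon)$.*

*(b) For a balanced hierarchy, it is optimal among all codes. With $w_i=e^{-\epsilon d_i}$, $y_0=m$, and $1+w_iy_i=(1+w_iy_{i-1})^{a_i}$,*
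$$\sigma^*(\epsilon)=\prod_{i=1}^g(1+w_iy_{i-1})^{-(a_i-1)}.$$

*(c) Fix $N\ge9$, give $V=[1:s]^2$ the Hamming metric, and let $e^{\epsilon}=ms/0.57$. As $s\to\infty$, $\sigma^{\rm TSC}(\epsilon)\to0$, whereas $\liminf\sigma^*(\epsilon)>0$.*

The one-level case of (b) shows that no code improves on the download cost in [5]. The metric in (c) is homogeneous, so even for homogeneous metrics the constant $330$ cannot be replaced by $1$.

When privacy is specified by a neighbor relation, the exponent can be located more precisely.

**Theorem 3.** *Let $d$ be the path metric of a connected graph with maximum degree $\Delta$.*

*(a) For all $\epsilon\ge 0$, $\sigma^*(\epsilon)\le1/Z\big(2\epsilon+\log\frac Nm\big)$. For $1<D<N/m$,*
$$\log\Delta+\log\frac{N-mD}{D-1}\ \le\ \epsilon^*(D)\ \le\ \log\Delta+\log\frac D{D-1}.$$

*(b) For the cycle, with $N$ and $\epsilon>0$ fixed and $K\to\infty$,*
$$\sigma^*(\epsilon)=\begin{cases}\Theta\big((e^\epsilon/N)^K\big),&\epsilon<\log N,\\ \Theta(1/K),&\epsilon=\log N,\\ \Theta(1),&\epsilon>\log N.\end{cases}$$

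*(c) For the binary Hamming cube, with $N$ and $1<D<N/m$ fixed and $K\to\infty$,*
$$\epsilon^*(D)=\log\log_2K-\log\log D+o(1).$$

The $\log K$ of [5] is therefore the logarithm of the degree of the complete graph, up to an additive constant. A planar grid of any size needs only a constant exponent. The upper bounds on $\epsilon^*$ in (a) and (c) are achieved with uncoded answers.

## V. Proof of Theorem 1

We first check the privacy of the tour allocation. The converse then follows from Propositions 1 and 3.

### A. Privacy of the Tour Allocation

For every query $q$ we have $T(k,\operatorname{supp}(q|k))=T(k,\operatorname{supp}q)$, because the walk starts at $k$. Also $|T(k,S)-T(j,S)|\le d(k,j)$ for every $S$. Hence the numerators of $p_k(q|k)$ and $p_j(q|j)$ in (4) differ by a factor of at most $e^{\eta d(k,j)}$. The same holds for the denominators, since
$$NZ_k(\eta)=\sum_{q\in[0:m]^V}e^{-\eta T(k,\operatorname{supp}q)}.$$
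Thus (3) holds with $\epsilon=2\eta$, which proves the lower bound. If the metric is homogeneous, the denominators are equal and (3) holds with $\epsilon=\eta$.

### B. A Converse from an Online Salesman

A salesman starts at $k$, and a set $S\subseteq V\setminus k$ is hidden. A *strategy* calls the points of $V\setminus k$ once each, choosing each call from the earlier replies. A call to $v$ reveals whether $v\in S$. If so, the salesman must move to $v$ immediately. This is an adaptive version of the a priori tours of [16].

Let $R(S)$ be the total distance travelled, and define
$$Y_k(\epsilon)=\max_{\text{strategies}}\ \sum_{S\subseteq V\setminus k}m^{|S|}e^{-\epsilon R(S)}.$$
A randomized strategy is a mixture of deterministic ones, so its expected sum is also at most $Y_k(\epsilon)$.

**Proposition 1.** *For every $k$, $\sigma^*(\epsilon)\le1/Y_k(\epsilon)$.*

*Proof.* Fix an $\epsilon$-private code with saving $\sigma$, and define
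$$b_k(U)=1-\frac m{NL}\sum_{n,q}\mathbb P(Q_n^{[k]}=q)\,H(A_n^{(q)}\mid W_U).$$
Then $b_k(V)=1$ and $b_k(\emptyset)\ge1-mD/N=\sigma/N$.

Let $v\notin U$, and fix a key for demand $v$, with answers $A_1,\dots,A_N$. As in [2], decodability gives
$$\sum_nH(A_n|W_U)\ \ge\ L+H(A_{1:N}|W_{U\cup v})\ \ge\ L+\frac1N\sum_nH(A_n|W_{U\cup v}).$$
Averaging over the key and rearranging yields
$$b_v(U\cup v)\ge N\,b_v(U).\tag{6}$$

We apply privacy to the increments of $b_k$. We have
$$b_k(U\cup v)-b_k(U)=\frac m{NL}\sum_{n,q}\mathbb P(Q_n^{[k]}=q)\,I(A_n^{(q)};W_v\mid W_U).$$
The mutual informations are nonnegative and do not depend on $k$. By (1), this increment is at least $e^{-\epsilon d(k,v)}$ times the corresponding increment of $b_v$. Together with (6), this gives
$$b_k(U\cup v)\ \ge\ b_k(U)+m\,e^{-\epsilon d(k,v)}\,b_v(U).\tag{7}$$

We claim that every strategy that starts at a point $k\notin U$ and calls the points of $U$ satisfies
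$$b_k(U)\ge\frac\sigma N\sum_{S\subseteq U}m^{|S|}e^{-\epsilon R(S)}.$$
This holds for $U=\emptyset$. Otherwise, let $v$ be the first call. After a negative reply, the strategy continues from $k$ on $U\setminus v$. After a positive reply, it travels $d(k,v)$ and continues from $v$ on $U\setminus v$. The claim follows by induction from (7), applied to $U\setminus v$.

Finally take $U=V\setminus k$. By (6), $Nb_k(U)\le b_k(V)=1$, which completes the proof. ∎

### C. Guessing a Short Route

The next strategy guesses a short sequence of instructions. The idea of postponing a long move until the nearby points of already entered components have been visited is adapted from graph exploration with advice, due to Dobrev, Královič, and Markou [17].

**Proposition 2.** *In any finite metric space $X$ with starting point $k$, there is a randomized strategy such that, for every $S\subseteq X\setminus k$,*
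$$\mathbb E\,e^{-R(S)}\ge\exp\big(-9M(S\cup k)-7|S|\big).$$

*Proof.* **The strategy.** The *visited* points are $k$ and the points of $S$ called so far. When $v$ becomes visited, it creates a *cell* at every level $i=0,1,2,\dots$. This cell consists of the points of $X$ within distance $2^i$ of $v$ but not within distance $2^i$ of an earlier visited point. The cells of level $i$ are disjoint, never change, and cover all points within $2^i$ of a visited point.

At each level $i$, a visited point $x$ is *attached* to two cells, possibly equal: the one it created and the one containing it. Both lie within distance $2^{i+1}$ of $x$.

The strategy keeps a stack, initially containing $k$, and draws independent instructions:

- With probability $1/2$, it pops the stack.
- With probability $2^{-i-3}$ for each $i\ge0$ and $a\in\{1,2\}$, it *searches* the $a$-th level-$i$ cell attached to the top point. That is, it calls the uncalled points of this cell in a fixed order, stops at the first point of $S$ if there is one, and pushes that point.

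After $2|X|$ instructions, or when the stack is empty, it calls all remaining points in a fixed order.

**A good instruction sequence.** Fix $S$, and write $M=M(S\cup k)$. An unvisited point of $S$ is *$i$-fresh* if $i=0$, or if its $2^{i-1}$-component in $S\cup k$ contains no visited point. A level-$i$ cell is *ripe* if it contains an unvisited point of $S$ and all such points in it are $i$-fresh.

Consider the sequence that searches a ripe cell attached to the top point whenever there is one, and pops otherwise. Every search visits a new point, so the stack empties within $2|S|+1$ instructions.

We claim that this sequence visits all of $S$. Otherwise, take the least $i\ge0$ for which some point $u\in S$ that it never visits lies within $2^i$ of a point that it does visit. If $i\geq1$, minimality implies that each $2^{i-1}$-component is visited either completely or not at all. In every case, the never-visited points of $S$ are therefore $i$-fresh throughout.

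The point $u$ eventually lies in a level-$i$ cell $C$. Consider the last pop of a point attached to $C$. Such a pop exists because the creator of $C$ is attached to it. Every point of $C$ that is ever visited is attached to $C$, so it has been visited by this time. The remaining points of $S\cap C$ are $i$-fresh and include $u$. Hence $C$ is ripe, contradicting the decision to pop. This proves the claim.

**Length and probability.** Let $i(u)$ be the level of the search that finds $u\in S$. Fix $r>0$. Each $u$ with $i(u)\ge1$ and $2^{i(u)-1}\ge r$ is the first visited point of its $r$-component in $S\cup k$, and so is $k$. There are thus at most $c_r(S\cup k)-1$ such points $u$. Integrating over $r$ and using (2),
$$\sum_{u:\,i(u)\ge1}2^{i(u)-1}\le M .$$
In particular, $\sum_ui(u)\le M$ and $\sum_u2^{i(u)}\le2M+|S|$.

Join each $u$ to the point on top of the stack when $u$ was found. This edge has length at most $2^{i(u)+1}$. The route shortcuts a depth-first traversal of the resulting tree, so $R(S)\le8M+4|S|$.

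Up to its last search, the good sequence has $|S|$ searches and at most $|S|$ pops. The random instructions begin with this prefix with probability at least
$$2^{-\sum_u(i(u)+4)}\ge2^{-M-4|S|}.$$
Later calls cause no movement. Therefore $\mathbb E\,e^{-R(S)}\ge2^{-M-4|S|}e^{-8M-4|S|}$, which implies the stated bound. ∎

### D. Removing the Cost per Point

The term $7|S|$ is too large when points are close together. We remove it by treating each dense cluster as a single point.

**Proposition 3.** *For every $k$ and $\epsilon\ge0$, $Y_k(\epsilon)\ge Z_k(330\,\epsilon)$.*

*Proof.* Both sides equal $N^{K-1}$ when $\epsilon=0$. Otherwise, rescale the metric so that $\epsilon=1$.

Call the $\frac1{32}$-components of $V$ *blocks*. Order $V$ with $k$ first, and call the first point of each block its *head*. Doubling a spanning tree gives each block $B$ a closed tour from its head of length at most $2M(B)$.

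Our strategy first calls the rest of the block of $k$ in tour order. It then simulates Proposition 2 on the set of heads. A call to a head is carried out by calling its entire block in tour order, and the reply is positive if the block meets $S$.

Group the sets $S\subseteq V\setminus k$ according to the collection $\mathcal B$ of blocks that meet $S\cup k$. Fix one group $\mathcal S$. Let $S'$ be the set of heads of $\mathcal B$ other than $k$, and put
$$\tau=\min_{S\in\mathcal S}T(k,S),\qquad\lambda=\sum_{B\in\mathcal B}M(B).$$

**The online sum.** A walk attaining $\tau$ meets every block of $\mathcal B$. Steps between blocks are longer than $1/32$, so $|S'|\le32\tau$. Inserting the closed tours into this walk shows that $M(S'\cup k)\le\tau+2\lambda$.

For $S\in\mathcal S$, the actual route shortcuts the simulated route for $S'$ with the closed tours inserted. It is therefore longer than the simulated route by at most $2\lambda$. By Proposition 2,
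$$\mathbb E\,e^{-R(S)}\ge e^{-9(\tau+2\lambda)-224\tau-2\lambda}=e^{-233\tau-20\lambda}.\tag{8}$$

**The offline sum.** Set $r_v=0$ if $v$ is a head. Otherwise, let $r_v\le1/32$ be the least $r$ for which the $r$-component of $v$ in $V$ contains an earlier point. A non-head $v$ is first in its $r$-component exactly when $r<r_v$. By (2),
$$\sum_{v\in B}r_v=M(B)\quad\text{for each block }B.$$
Moreover, $k$ and the points $v\in S$ with $r_v>r$ lie in distinct $r$-components of $V$, and hence of $S\cup k$. Using (2) again, $T(k,S)\ge\sum_{v\in S}r_v$.

Draw $S\in\mathcal S$ with probability proportional to $m^{|S|}$. The sets $S\cap B$, $B\in\mathcal B$, are independent. Each includes the points of $B\setminus k$ independently with probability $m/N\ge1/2$, conditioned on being nonempty if $k\notin B$. This conditioning can only decrease the mean of $\exp(-96\sum_{v\in S\cap B}r_v)$, since the empty set gives the largest value. Thus the mean of $e^{-96T(k,S)}$ is at most
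$$\prod_{B\in\mathcal B}\prod_{v\in B}\frac{1+e^{-96r_v}}2\le e^{-20\lambda}.$$
Here we used $(1+e^{-x})/2\le e^{-5x/24}$ for $0\le x\le3$. This holds at both endpoints, and the logarithm of the left side is convex.

Since $T(k,S)\ge\tau$ on $\mathcal S$, combining the last bound with (8) gives
$$\sum_{S\in\mathcal S}m^{|S|}e^{-329\,T(k,S)}\le e^{-233\tau-20\lambda}\sum_{S\in\mathcal S}m^{|S|}\le\sum_{S\in\mathcal S}m^{|S|}\,\mathbb E\,e^{-R(S)}.$$
Summing over the groups proves the proposition. ∎

Propositions 1 and 3 give $\sigma^*(\epsilon)\le1/Z_k(330\epsilon)$ for every $k$. The bounds on $\epsilon^*(D)$ follow because $Z$ is strictly decreasing. This proves Theorem 1.

## VI. Proof of Theorem 2

### A. Optimal Allocation of the TSC Code

Achievability was shown in Section V-A. For the converse, take any $\epsilon$-private allocation with saving $\sigma$. We show by induction on the size of $S=\operatorname{supp}f$ that
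$$p_k(f)\ge\sigma e^{-\epsilon T(k,S)}\qquad\text{for all }k,f.$$
This is clear for $f=0$. Otherwise, let $j$ be the first point of $S$ on an optimal walk, so that $T(k,S)=d(k,j)+T(j,S\setminus j)$. Extend $f$ to a query $q$ by setting $q_k=0$. Then $q|j$ has support $S\setminus j$, and (3) completes the induction. Summing over $f$ gives $\sigma Z_k(\epsilon)\le1$, which proves (a).

### B. Balanced Hierarchies

The *nearest-neighbor strategy* always calls an uncalled point closest to the current position. Each of its moves therefore goes to a nearest unvisited point of $S$.

In a hierarchy, any two points of an $r$-component are within distance $r$. The route finishes each $r$-component of $S\cup k$ before leaving it, so exactly $c_r(S\cup k)-1$ of its steps are longer than $r$. By (2),
$$R(S)=M(S\cup k)=T(k,S).$$
Proposition 1 and part (a) now give $\sigma^*(\epsilon)=1/Z(\epsilon)$.

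To evaluate $Z$, let $y_i$ be the sum of $m^{|J|}e^{-\epsilon M(J)}$ over the nonempty subsets $J$ of a level-$i$ class. If $J$ meets $j$ subclasses, then $M(J)$ equals $(j-1)d_i$ plus the spanning tree lengths of its $j$ parts. Hence $y_0=m$ and
$$y_i=\sum_{j\ge1}\binom{a_i}jw_i^{j-1}y_{i-1}^j,$$
which is the stated recursion. Within the level-$i$ class of $k$, each of the $a_i-1$ subclasses not containing $k$ contributes a factor $1+w_iy_{i-1}$ to $Z_k$. This proves (b). Part (c) is proved in the Appendix.

## VII. Proof of Theorem 3

We use the following uncoded scheme. Suppose that a nonnegative $K\times K$ matrix $\Gamma$ has all row sums equal to $D\le N/m$ and satisfies
$$\Gamma(k,k)\ge1,\qquad\Gamma(k,v)\ge w^{d(k,j)}\Gamma(j,v)\qquad\text{for all }j,k,v.\tag{9}$$
In Section III-C, take $p_k(0)=1$. Use each of the $m$ queries with support $\{v\}$ as a decoy with probability $\Gamma(k,v)-\mathbf 1(v=k)$. Then $\sigma_k=N-mD\geq0$ for all $k$. By (5), a server sees each query with support $\{v\}$ with probability $\Gamma(k,v)/N$. The code is therefore $\epsilon$-private and has cost $D$.

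### A. General Graphs

Let $J$ range over the connected vertex sets containing $k$. Every $S$ lies in some $J$ with $|J|-1\le T(k,S)$, namely the vertex set of an optimal walk along edges. Hence
$$Z_k(\eta)\le\sum_J(Ne^{-\eta})^{|J|-1}.$$
Depth-first search, calling the neighbors of the top point of its stack, has $R(S)\le2|S|$ whenever $S\cup k$ is connected. Hence
$$Y_k(\epsilon)\ge\sum_J(me^{-2\epsilon})^{|J|-1}.$$
The two sums agree when $\eta=2\epsilon+\log(N/m)$, and Proposition 1 gives the first assertion.

Next let $k$ have degree $\Delta$. The empty set and the single neighbors of $k$ show that $Y_k(\epsilon)\ge1+m\Delta w$. A code of cost at most $D$ therefore satisfies $(N-mD)(1+m\Delta w)\le1$. This rearranges to the lower bound on $\epsilon^*(D)$.

For the upper bound, let $G$ be the adjacency matrix, with diagonal entries added so that all rows sum to $\Delta$. Put $w=(D-1)/(D\Delta)$ and $\Gamma=\sum_{i\ge0}(wG)^i$. Its rows sum to $1/(1-w\Delta)=D$. The identity $\Gamma=I+wG\Gamma$ gives (9) for adjacent $j,k$, and iteration along a shortest path gives it for all pairs. This proves (a).

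### B. Cycles

Label the cycle $0,\dots,K-1$, and put $\Sigma=\sum_{i=0}^{K-1}(Nw)^i$. Starting at $0$ and calling $1,2,\dots,K-1$ in order gives $R(S)\le\max S$ for nonempty $S$. Thus
$$Y_0(\epsilon)\ge1+\sum_{i=1}^{K-1}mN^{i-1}w^i\ge\Sigma/2.$$

In the other direction, lift an optimal walk for $S$ to the integers. Its range is an interval $[-a,b]$ with $a,b\ge0$ and $a+b\le K-1$, and its length is at least $a+b+\min(a,b)$. The sets $S$ contained in the image of this interval have total weight $\sum m^{|S|}=N^{a+b}$. Therefore
$$Z(\epsilon)\le\sum_{a+b\le K-1}(Nw)^{a+b}w^{\min(a,b)}\le\frac{2\Sigma}{1-w}.$$
By Theorem 2(a) and Proposition 1,
$$\frac{1-w}{2\Sigma}\le\sigma^*(\epsilon)\le\frac2\Sigma .$$
Evaluating the geometric sum proves (b).

### C. The Hamming Cube

Let $\kappa=\log_2K$. The matrix $\Gamma(k,v)=w^{d(k,v)}$ satisfies (9) and has row sums $(1+w)^\kappa$. Taking $w=D^{1/\kappa}-1\sim(\log D)/\kappa$ gives the upper bound on $\epsilon^*(D)$.

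For the lower bound, fix $t>\log D$ and let $w=t/\kappa$. Given disjoint nonempty coordinate sets $I_1,\dots,I_j$, let $v_i$ be $k$ with the coordinates in $I_1\cup\dots\cup I_i$ flipped. The set $S=\{v_1,\dots,v_j\}$ determines the list $I_1,\dots,I_j$. The nearest-neighbor strategy visits its points in order, so $R(S)=\sum_i|I_i|$.

For fixed sizes $e_1,\dots,e_j$, there are $(1+o(1))\prod_i\kappa^{e_i}/e_i!$ such lists. By Fatou's lemma,
$$\liminf_{\kappa\to\infty}Y_k(\epsilon)\ \ge\ \sum_{j\ge0}\big(m(e^t-1)\big)^j\ >\ \sum_{j\ge0}\big(m(D-1)\big)^j=\frac1{N-mD}.$$
Proposition 1 then gives $\epsilon^*(D)\ge\log(\kappa/t)$ for all large $\kappa$. Letting $t\downarrow\log D$ proves (c).

## VIII. Conclusion

Under metric privacy, the Hamming-weight layers of the leaky TSC code become travelling salesman layers. Their partition function determines the optimal leakage ratio exponent of all zero-error codes up to an absolute constant factor, and exactly for balanced hierarchies. The best constant in Theorem 1 remains open, as does the exact download cost for general metrics, including long cycles. By Theorem 2(c), a general exact solution must go beyond reallocating probabilities within the TSC code.

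## References

[1] B. Chor, O. Goldreich, E. Kushilevitz, and M. Sudan, "Private information retrieval," in *Proc. FOCS*, 1995.

[2] H. Sun and S. A. Jafar, "The capacity of private information retrieval," *IEEE Trans. Inf. Theory*, vol. 63, no. 7, 2017.

[3] C. Tian, H. Sun, and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[4] I. Samy, M. A. Attia, R. Tandon, and L. Lazos, "Asymmetric leaky private information retrieval," *IEEE Trans. Inf. Theory*, vol. 67, no. 8, 2021.

[5] W. Zhao, Y.-S. Huang, C. Tian, and A. Sprintson, "Optimizing leaky private information retrieval codes to achieve $O(\log K)$ leakage ratio exponent," in *Proc. ISIT*, 2025, arXiv:2501.12310.

[6] R. R. Toledo, G. Danezis, and I. Goldberg, "Lower-cost $\epsilon$-private information retrieval," *Proc. Privacy Enhancing Technologies*, no. 4, 2016.

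[7] S. Patel, G. Persiano, and K. Yeo, "What storage access privacy is achievable with small overhead?" arXiv:1904.05452, 2019.

[8] Y. Huangfu and T. Bai, "On the leaky private information retrieval with side information," arXiv:2601.09960, 2026.

[9] J. Seshadri and P. Krishnan, "Weak private information retrieval for graph-based storage under $\epsilon$-privacy," arXiv:2610.19456, 2026.

[10] M. Nomeir, S. Meel, and S. Ulukus, "Private information retrieval with arbitrary privacy requirements: Introduction and capacity results," arXiv:2609.15875, 2026.

[11] K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi, "Broadening the scope of differential privacy using metrics," in *Proc. PETS*, 2013.

[12] M. E. Andrés, N. E. Bordenabe, K. Chatzikokolakis, and C. Palamidessi, "Geo-indistinguishability: Differential privacy for location-based systems," in *Proc. ACM CCS*, 2013.

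[13] F. Olumofin, P. K. Tysowski, I. Goldberg, and U. Hengartner, "Achieving efficient query privacy for location based services," in *Proc. PETS*, 2010.

[14] W. Parry, "Growth series of some wreath products," *Trans. Amer. Math. Soc.*, vol. 331, 1992.

[15] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[16] P. Jaillet, "A priori solution of a traveling salesman problem in which a random subset of the customers are visited," *Operations Research*, vol. 36, 1988.

[17] S. Dobrev, R. Královič, and E. Markou, "Online graph exploration with advice," in *Proc. SIROCCO*, 2012.

## Appendix: Proof of Theorem 2(c)

A *line* is a row or a column of $[1:s]^2$. Put $t=msw=0.57$. Since $1.768<e^t<1.769$ and $N\ge9$,
$$te^t>1,\qquad \frac{2N}m\,t\,(e^t-1)<0.99.\tag{10}$$

**Every TSC allocation has vanishing saving.** Build a set $S$ as follows. Choose $e_1\ge1$ points in the row of $k$, in unused columns, and mark one as a corner. Then choose $e_2\ge1$ points in the column of that corner, in unused rows, and mark one of them. Continue alternately for $j$ stages, and finish with a further stage consisting of a single point.

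The set $S$ determines all these choices. The first stage is its intersection with the row of $k$. The corner of each stage is the only point of that stage whose perpendicular line contains other points of $S$, and those points form the next stage.

Visiting each corner last within its stage shows that $T(k,S)=|S|$. For fixed $e_1,\dots,e_j$, there are $(1+o(1))\,s\prod_is^{e_i}/(e_i-1)!$ such sets. By Fatou's lemma and (10),
$$\liminf_{s\to\infty}Z(\epsilon)\ge t\sum_{j\ge1}(te^t)^j=\infty .$$
Theorem 2(a) gives $\sigma^{\rm TSC}(\epsilon)\to0$.

**Decoys give a constant saving.** Let $\gamma=(1+mw)^{s-1}$, so that $\gamma\to e^t$, and let $c=1/(2\gamma-1)$. Set $p_k(f)=c\,w^{|\operatorname{supp}f|}$ if $\operatorname{supp}f\cup k$ lies in a line, and $p_k(f)=0$ otherwise. These probabilities sum to one.

For a query $q\ne0$ with support $J$, let $d(k,J)=\min_{v\in J}d(k,v)$ and define
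$$\mu_k(q)=\begin{cases}c\,w^{|J|-1+d(k,J)},&J\text{ lies in a line},\\0,&\text{otherwise}.\end{cases}$$
Then $\mu_k(q)\ge w^{d(k,j)}\mu_j(q)$. If $J\cup k$ lies in a line, then $p_k(q|k)=\mu_k(q)$, and we set $u_k(q)=0$. Otherwise $p_k(q|k)=0$, and we set $u_k(q)=\mu_k(q)$. In both cases $p_k(q|k)+u_k(q)=\mu_k(q)$.

It remains to bound the total decoy probability. Every decoy is supported in one of the $2(s-1)$ lines that miss $k$. Such a line contains exactly one neighbor of $k$, and this neighbor alone is not a decoy support. Supports in the line that contain the neighbor contribute $c\,mw(\gamma-1)$, and the other supports contribute $c\,w(\gamma-1)$. By (10), for all large $s$,
$$\sum_qu_k(q)\le2(s-1)Nw(\gamma-1)\,c<0.99\,c .$$
Since $p_k(0)=c$, the code is well defined and $\sigma_k>0.01c$. By symmetry, $\sigma_k$ does not depend on $k$, so (5) shows that the code is $\epsilon$-private. Hence
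$$\liminf_{s\to\infty}\sigma^*(\epsilon)\ge\frac{0.01}{2e^t-1}>0. \qquad ∎$$
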